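# Optimal acceleration of the PRP conjugate gradient method without line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conjugate gradient training is used because it is expected to be faster than steepest descent. For the Polak–Ribière–Polyak (PRP) method without line search, the existing theory covers learning rates up to $1/(4L)$, where $L$ is the largest curvature, and in that range there is no acceleration. We prove that the batch method has a second regime, roughly between $2/L$ and $4/L$, where steepest descent diverges. If the learning rate is raised gradually into this range and then held constant, the PRP coefficient converges to an explicit momentum. Towards the upper end of the range the contraction factor tends to the optimal value $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the condition number. For ill-conditioned quadratics the result is global and non-asymptotic, with no dependence on the dimension or on spectral gaps. It carries over to nondegenerate minima and to wide three-layer networks with random initial weights. We also show that the known convergence theorem for cyclic and almost cyclic PRP learning is false.

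*Keywords:* Conjugate gradient, PRP, acceleration, learning rate, feedforward neural networks

## 1. Introduction

A feedforward network can be trained in batch mode, with one update for each pass through the data, or incrementally, with one update for each sample. Incremental learning is cyclic if the order of the samples is fixed, and almost cyclic if it may change between passes. Steepest descent is slow on ill-conditioned problems: in batch mode it needs a number of steps proportional to the condition number $\kappa$.

On quadratics, the conjugate gradient method (Hestenes & Stiefel, 1952) reduces this to $\sqrt\kappa$, which is optimal (Nemirovsky & Yudin, 1983). The PRP method (Polak & Ribière, 1969; Polyak, 1969) extends it to general functions. The classical proof of acceleration rests on exact line searches, which make successive gradients orthogonal. Network training usually replaces the line search by a learning rate, and the orthogonality is then lost.

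Convergence survives this change. For a constant learning rate up to $1/(4L)$, the PRP gradients tend to zero (Dai & Yuan, 2000; Dai, 2011). Wang, Wu, & Zurada (2011) studied batch, cyclic and almost cyclic PRP learning (BCG, CCG and ACCG) for three-layer networks. They stated weak and strong convergence theorems for all three, assuming bounded weights.

Much less is known about speed. With exact line search, Das Gupta, Freund, Sun, & Taylor (2023) found strongly convex examples on which PRP does no better than steepest descent. For the Fletcher–Reeves coefficient with a fixed step, Wang & Ye (2020) gave an accelerated bound whose prefactor contains the uncontrolled condition number of a Krylov basis. Other adaptive momenta are designed from the quadratic theory (Sun et al., 2021; Goujaud, Taylor, & Dieuleveut, 2022). The heavy ball method (Polyak, 1964) accelerates wide networks when its momentum is supplied by the user (Wang, Lin, & Abernethy, 2021). We know of no earlier proof that the PRP formula accelerates with a prescribed, eventually constant learning rate.

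Our contributions are as follows.

A) BCG with an eventually constant learning rate accelerates, and we determine its exact rate.

The PRP formula is used without restart or truncation. Above $2/L$, the component of the gradient with the largest curvature starts to oscillate. This raises the PRP coefficient until the oscillation is damped, and the resulting momentum speeds up the slow components. The feedback resembles self-stabilization at the edge of stability (Cohen et al., 2021; Damian, Nichani, & Lee, 2023), but here the curvature is fixed and the momentum adjusts. The gradient concentrates on the two extreme eigenspaces, as it does for steepest descent with exact line search (Akaike, 1959).

B) A nondecreasing learning rate gives the optimal rate, including its constant.

It can be chosen by an explicit rule that uses no function values, no knowledge of the smallest eigenvalue, and only a 1% estimate of $L$. The idea of raising the learning rate while successive gradients agree is old (Jacobs, 1988).

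C) The acceleration holds for wide networks, with no boundedness assumption on the weights.

For this we combine A) with the standard linearization of wide networks (Jacot, Gabriel, & Hongler, 2018; Liu, Zhu, & Belkin, 2020).

D) CCG and ACCG can fail to converge to a stationary point.

They fail even to compute the mean of three numbers. This disproves Theorem 3.2 of Wang, Wu, & Zurada (2011).

Section 2 defines the algorithms, Section 3 states the results, and Section 4 proves them. Section 5 concludes.

## 2. Algorithms

### 2.1. Conjugate Gradient Methods

For an error function $E$, write $\mathbf g_k=\nabla E(\mathbf w^k)$. The PRP method with learning rates $\eta_k$ starts from $\mathbf d_0=-\mathbf g_0$ and iterates

$$\mathbf w^{k+1}=\mathbf w^k+\eta_k\mathbf d_k,\qquad \mathbf d_k=-\mathbf g_k+\beta_k\mathbf d_{k-1},\qquad \beta_k=\frac{\mathbf g_k\cdot(\mathbf g_k-\mathbf g_{k-1})}{\|\mathbf g_{k-1}\|^2}. \tag{1}$$

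Let $H$ be a symmetric positive definite matrix with extreme eigenvalues $\mu<L$, and let $\kappa=L/\mu$. Put

$$q_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \eta_*=\frac4{(\sqrt L+\sqrt\mu)^2}. \tag{2}$$

The number $q_*$ is the best contraction factor that a first-order method can guarantee on such quadratics in arbitrary dimension. The heavy ball method attains it with learning rate $\eta_*$ and momentum $q_*^2$.

### 2.2. BCG, CCG and ACCG

Consider a network with $n$ hidden neurons, activations $\varphi$ and $f$, and samples $(\mathbf x^j,O^j)$, $0\le j<J$. Its weights are $\mathbf w=(u_i,\mathbf v_i)_{i\le n}$, and its error is

$$E=\sum_j E_j,\qquad E_j=\tfrac12(y^j-O^j)^2,\qquad y^j=f\Big(\sum_{i=1}^n u_i\,\varphi(\mathbf v_i\cdot\mathbf x^j)\Big). \tag{3}$$

BCG is (1) applied to (3).

CCG and ACCG use every sample once in each cycle $m$, with learning rate $\eta_m$. If step $k$ uses sample $j$, then $\mathbf g_k$ and $\mathbf g_{k-1}$ in (1) are replaced by $\nabla E_j(\mathbf w^k)$ and $\nabla E_j(\mathbf w^{k-1})$. The order is fixed for CCG and may vary for ACCG.

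### 2.3. Large Learning Rates

For $0\le\rho\le1$, define $q=q(\rho)\in(0,1)$ and $\eta=\eta(\rho)$ by

$$\eta\mu=(1-q)(1-\rho q),\qquad \eta L=(1+q)(1+\rho q). \tag{4}$$

The quotient of these equations is monotone in $q$, so there is a unique solution. Adding and subtracting them gives

$$\beta(\rho):=\rho q^2=\tfrac12\eta(L+\mu)-1,\qquad (1+\rho)q=\tfrac12\eta(L-\mu). \tag{5}$$

We always write $\sigma=1-\rho$. Differentiating (4) gives

$$\frac{dq}{d\rho}=-\frac{q(1-q^2)}{(1+\rho)(1-\rho q^2)}\in[-1,0],\qquad \frac{d\log\eta}{d\rho}=\frac{q^2\sigma}{(1+\rho)(1-\rho q^2)}\in[0,1]. \tag{6}$$

Thus $\eta(\rho)$ increases from $2/(L+\mu)$ to $\eta_*$, and $q_*\le q(\rho)\le q_*+\sigma$.

## 3. Main Results

Below, the integer $D$ and the number $\kappa_0$ are sufficiently large absolute constants. We use the following assumptions.

(A1) $\kappa\ge\kappa_0$.

(A2) $\mathbf g_0\neq0$, and its projections on the eigenspaces of $\mu$ and of $L$ both have norm at least $\delta\|\mathbf g_0\|$, where $0<\delta\le1/3$. We put $\Lambda=\lceil\log(1/\delta)\rceil$.

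(A3) Let $L\le\hat L\le1.01L$, $K_1=D\Lambda$, $T=DK_1$, $K_2=K_1+T$ and $K_3=K_2+DT$. The learning rate begins with three plateaus:

$$\eta_k\hat L=\begin{cases}0.01,&0\le k<K_1,\\ 1.98,&K_1\le k<K_2,\\ 2.04,&K_2\le k\le K_3.\end{cases}$$

(A4) For $k\ge K_3$ we have $\eta_k=\eta(\rho_k)$, where $\sigma_k=1-\rho_k>0$ and

$$0\le\frac1{\sigma_{k+1}}-\frac1{\sigma_k}\le\frac1T .$$

(A4)′ For $k\ge K_3$,

$$\eta_{k+1}=\eta_k\exp\Big(\frac{\chi_k^3}{4T(1-\beta_k)}\Big),\qquad \chi_k=\frac{\mathbf g_k\cdot\mathbf g_{k-1}}{\|\mathbf g_{k-1}\|^2}.$$

Assumption (A4) allows every sufficiently slow nondecreasing schedule. Any value $\eta(\rho)\in[2.04/\hat L,\eta_*)$ can be reached in $O(\Lambda/\sigma)$ steps and then kept.

**Theorem 3.1.** *Let $E$ be quadratic with Hessian $H$, and assume (A1)–(A4). Then (1) is well defined, $\mathbf w^k$ converges to the minimizer, and with an absolute constant $C$,*

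$$a.\quad \|\mathbf g_k\|\le C\|\mathbf g_0\|\prod_{K_3<j\le k}\min\{1-2/\kappa,\ q_*+2\sigma_j\},\qquad k\ge0, \tag{7}$$

$$b.\quad |\beta_k-\beta(\rho_k)|\le\sigma_k/100,\qquad k\ge K_3. \tag{8}$$

*If $\eta_k=\eta$ for all large $k$, then*

$$c.\quad \beta_k\to\beta=\frac{\eta(L+\mu)}2-1,\qquad \frac{\|\mathbf g_{k}\|}{\|\mathbf g_{k-1}\|}\to q=\frac{\eta(L-\mu)}4+\sqrt{\frac{\eta^2(L-\mu)^2}{16}-\beta}. \tag{9}$$

*The limit $q$ decreases to $q_*$ as $\eta$ increases to $\eta_*$.*

**Theorem 3.2.** *Let $E$ be quadratic with Hessian $H$, and assume (A1)–(A3). The rule (A4)′ produces a schedule that satisfies (A4) and*

$$1/\sigma_{k+1}-1/\sigma_k\ge1/(5T),\qquad k\ge K_3. \tag{10}$$

*For every schedule satisfying (A4) and (10), prescribed or adaptive, we have $\eta_k\to\eta_*$, $\beta_k\to q_*^2$ and, with an absolute constant $C$,*

$$\|\mathbf g_k\|\le\Big(2+\frac{k}{\Lambda\sqrt\kappa}\Big)^{C\Lambda}\,q_*^k\,\|\mathbf g_0\|,\qquad k\ge0. \tag{11}$$

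For the next theorem, say that a run of (1) is *$\nu$-close to the quadratic model* if, for all $k\ge1$, its values of $\beta_k$ and $\|\mathbf g_k\|/\|\mathbf g_{k-1}\|$ are within $\nu$ of those of one run covered by Theorem 3.1, with the same $H$, $\delta$ and schedule. By (9), they are then eventually within $2\nu$ of $\beta$ and $q$.

**Theorem 3.3.** *Fix $\nu>0$, $\delta$, a matrix $H$ satisfying (A1), and a prescribed, eventually constant schedule satisfying (A3) and (A4).*

*1). Let $E\in C^2$ have a stationary point $\mathbf w^*$ with Hessian $H$. If $\mathbf w^0$ is close enough to $\mathbf w^*$ and (A2) holds, then $\mathbf w^k\to\mathbf w^*$ and the run is $\nu$-close to the quadratic model.*

*2). In (3), let $f(t)=t/\sqrt n$, let $\varphi\in C^2$ with $\varphi,\varphi',\varphi''$ bounded, and let the initial weights be independent standard normal variables. For a standard normal vector $\mathbf v$, suppose that*

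$$\Sigma_{ij}=\mathbb E\,\varphi(\mathbf v\cdot\mathbf x^i)\varphi(\mathbf v\cdot\mathbf x^j),\qquad H_{ij}=\Sigma_{ij}+(\mathbf x^i\cdot\mathbf x^j)\,\mathbb E\,\varphi'(\mathbf v\cdot\mathbf x^i)\varphi'(\mathbf v\cdot\mathbf x^j),$$

*and that $\Sigma$ is positive definite. As $n\to\infty$, with probability at least $1-\mathsf p_\delta-o(1)$, BCG converges to a weight vector with zero error and is $\nu$-close to the quadratic model. Here $\mathsf p_\delta\to0$ as $\delta\to0$.*

**Theorem 3.4.** *In (3), take $n=1$, the logistic function $\varphi$, $f(t)=2t$, and three samples with input $0$ and targets $O^0=0$, $O^1=-1$, $O^2=1+10^{-4}$. Let $0<\eta_0\le10^{-8}$ and $\eta_m/2\le\eta_{m+1}\le\eta_m$. If the output weight starts in $[-1/3,-10^{-3}]$, then for CCG, and for ACCG with any orders, the weights are bounded and*

$$\|\nabla E(\mathbf w^k)\|\ge10^{-4}\quad\text{for all }k. \tag{12}$$

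We add four remarks.

(I). By (11), for every $\nu>0$ the gradient is reduced by a factor $\epsilon$ within
$$\tfrac{1+\nu}2\sqrt\kappa\log(1/\epsilon)+C_\nu\sqrt\kappa\,\Lambda$$
steps. The constant $1/2$ is that of the Chebyshev method. Almost every initial weight satisfies (A2) for some $\delta$. If $\mathbf w^0-\mathbf w^*$ has a uniformly random direction in $\mathbb R^N$, one can take $\Lambda=O(\log(N\kappa))$ with high probability.

(II). The previously analyzed learning rates give no acceleration. If $\eta\le1/(4L)$ is constant, the induction at the start of the proof of Lemma 4.2 gives $|\beta_k|\le3/4$. For $\kappa\ge20$, (14) then gives $|1-p_k|\le5\eta\mu$. Hence $\|\mathbf g_k\|\ge\delta(1-1.25/\kappa)^k\|\mathbf g_0\|$.

(III). A large learning rate is unsafe without a warm-up. If $\eta L>2$ from the start and $H\mathbf g_0=L\mathbf g_0$, then $\mathbf d_k=-t_k\mathbf g_k$ with $t_0=1$ and $t_{k+1}=1-\eta Lt_k^2\to-\infty$. We have not optimized the warm-up, and our constants $D$ and $\kappa_0$ are large.

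(IV). With $\eta_m=10^{-8}/(m+1)$, Theorem 3.4 meets all hypotheses of the weak convergence claim in Theorem 3.2 of Wang, Wu, & Zurada (2011). The gap is in their Lemma 4.9, whose induction uses the same sample in two consecutive steps.

## 4. Proofs

Subsection 4.1 proves Theorems 3.1 and 3.2. Subsections 4.2 and 4.3 prove Theorems 3.3 and 3.4.

### 4.1. Acceleration Proof for BCG

We reduce (1) to a three-dimensional recursion, perturbed by the interior of the spectrum. We then show that the perturbation is small and varies slowly, so that the recursion follows a stable fixed point.

The constants are chosen in this order: a small $\varepsilon$, a smaller $\varepsilon_0\le\varepsilon^4$, and then large $D$ and $\kappa_0$, with $1/T$ and $\kappa_0^{-1/2}$ at most $\varepsilon_0$. In Lemmas 4.1–4.7, the constants $c,C>0$ and those in $O(\cdot)$ are absolute and independent of these choices.

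For $K_1\le k<K_3$ put $\rho_k=\rho_{K_3}$. By (5), this number lies in $[0.009,0.021]$.

Normalize $\|\mathbf g_0\|=1$, and put $m_0=0$ and $m_k=\beta_k\eta_k/\eta_{k-1}$. Then $\mathbf g_k=P_k(H)\mathbf g_0$, where $P_{-1}=P_0=1$ and

$$P_{k+1}(\lambda)=(1-\eta_k\lambda)P_k(\lambda)+m_k\big(P_k(\lambda)-P_{k-1}(\lambda)\big). \tag{13}$$

Let $S_k=P_k(\mu)$ and $F_k=P_k(L)$. The inductions below show that they never vanish. Write

$$\mathbf g_k=S_k\psi_k+F_k\tilde\psi_k,$$

where $\psi_k$ belongs to the eigenvalues $\lambda\le(L+\mu)/2$ and $\tilde\psi_k$ to the others. The $\mu$-component of $\psi_k$ and the $L$-component of $\tilde\psi_k$ do not depend on $k$, so $\|\psi_k\|,\|\tilde\psi_k\|\ge\delta$. Define

$$p_k=\frac{S_k}{S_{k-1}},\quad r_k=-\frac{F_k}{F_{k-1}},\quad \theta_k=\frac{F_{k-1}^2\|\tilde\psi_{k-1}\|^2}{\|\mathbf g_{k-1}\|^2},\quad A_k=\frac{\|\psi_k\|^2}{\|\psi_{k-1}\|^2},\quad B_k=\frac{\psi_k\cdot\psi_{k-1}}{\|\psi_{k-1}\|^2}.$$

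Define $\tilde A_k,\tilde B_k$ in the same way from $\tilde\psi$, and put

$$X_k=(p_k,r_k,\theta_k),\qquad \pi_k=(A_k-1,B_k-1,\tilde A_k-1,\tilde B_k-1).$$

Coordinates are taken in an orthonormal eigenbasis of $H$. To the eigenvalue $\lambda$ we attach $z=2\min(\lambda-\mu,L-\lambda)/(L-\mu)\in[0,1]$, and $Z$ is the diagonal matrix of these numbers.

**Lemma 4.1.** *We have*

$$p_{k+1}=1-\eta_k\mu-m_k\frac{1-p_k}{p_k},\qquad r_{k+1}=\eta_kL-1-m_k\frac{1+r_k}{r_k},\qquad \frac{\theta_{k+1}}{1-\theta_{k+1}}=\frac{\theta_k}{1-\theta_k}\cdot\frac{\tilde A_kr_k^2}{A_kp_k^2}, \tag{14}$$

$$\chi_k=(1-\theta_k)B_kp_k-\theta_k\tilde B_kr_k,\qquad \beta_k+\chi_k=\frac{\|\mathbf g_k\|^2}{\|\mathbf g_{k-1}\|^2}=(1-\theta_k)A_kp_k^2+\theta_k\tilde A_kr_k^2. \tag{15}$$

*Each coordinate $x_k$ of $\psi_k$, with $v_k=x_k-x_{k-1}$, satisfies*

$$v_{k+1}=b_kv_k-a_kzx_k,\qquad a_k=\frac{\eta_k(L-\mu)}{2p_{k+1}},\qquad b_k=\frac{m_k}{p_kp_{k+1}}. \tag{16}$$

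*The same holds for $\tilde\psi_k$, with $r$ in place of $p$.*

PROOF. Equations (14) and (15) follow from (13) and the orthogonality of the two parts of $\mathbf g_k$. For (16), apply (13) to the coordinate $S_kx_k$ of $\mathbf g_k$, and subtract $x_k$ times (13) at $\lambda=\mu$. This gives
$$S_{k+1}v_{k+1}=m_kS_{k-1}v_k-\eta_k(\lambda-\mu)S_kx_k.$$
For $\tilde\psi_k$, use $F$ and $L$ instead. □

**Lemma 4.2.** *For $k\le K_1$ and $\mu\le\lambda\le L$,*

$$e^{-k/50}\le P_k(\lambda)\le S_ke^{-ck(\lambda-\mu)/L},\qquad 0\le1-p_k\le2\eta_0\mu,\qquad 0.98\le-r_k\le1.$$

*Every coordinate of $\psi$ and $\tilde\psi$ satisfies $|v_{K_1}|\le z|x_{K_1}|$.*

PROOF. We begin as in Lemma 4.2 of Wang, Wu, & Zurada (2011). If $\|\mathbf d_{k-1}\|\le2\|\mathbf g_{k-1}\|$, then $\|\mathbf g_k-\mathbf g_{k-1}\|\le2\eta_0L\|\mathbf g_{k-1}\|$. Hence
$$|\beta_k|\le2\eta_0L(1+2\eta_0L),\qquad \|\mathbf d_k\|\le(1+4\eta_0L)\|\mathbf g_k\|\le2\|\mathbf g_k\|.$$
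So $|m_k|\le0.021$ for $k<K_1$.

The function $t_k=1-P_k/P_{k-1}$ satisfies $t_k(0)=0$ and $t_{k+1}=\eta_0\lambda+m_kt_k/(1-t_k)$. Differentiation and induction give $0.9\eta_0\le t_k'\le1.1\eta_0$ on $[0,L]$ for $1\le k\le K_1$. This implies the displayed bounds.

Finally, $|v_k|=|t_k(\lambda)-t_k(\lambda')|\,|x_k|/(1-t_k(\lambda))$, where $\lambda'$ is $\mu$ for $\psi$ and $L$ for $\tilde\psi$. This is at most $z|x_k|$. □

Call a step $j\ge K_1$ *regular* if $p_{j+1}r_{j+1}\ne0$ and, for both $\psi$ and $\tilde\psi$,

$$|b_j-\rho_j|\le\sigma_j/20,\qquad |a_j-1-b_j|\le\sigma_j/20. \tag{17}$$

**Lemma 4.3.** *Suppose the steps $K_1\le j<k$ are regular. For a coordinate of $\psi$ or $\tilde\psi$, put $\alpha_j=\frac1{20}\min(\sigma_j,z/\sigma_j)$. Then:*

*(i) if $z\le\sigma_k^2/100$, then $|v_k|\le5z|x_k|/\sigma_k$;*

*(ii) $v_k^2+zx_k^2\le Czx_{K_1}^2\exp\big(-c\sum_{j=K_1}^{k-1}\alpha_j\big)$;*

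*(iii) if $k\ge K_2$, then $\sum_{j=K_1}^{k-1}\alpha_j\ge\frac T{60}\log(1+z/\sigma_k^2)$.*

PROOF. (i) We show $|v_j|\le5z|x_j|/\sigma_j$ for $K_1\le j\le k$, starting from Lemma 4.2. By (17), $|b_j|\le1-0.95\sigma_j$ and $0<a_j\le2$. The bound at $j$ therefore gives
$$|v_{j+1}|\le(1-0.55\sigma_j)\,5z|x_j|/\sigma_j,\qquad |x_{j+1}|\ge(1-\sigma_j/20)|x_j|.$$
Since $\sigma_{j+1}\le\sigma_j$, the bound holds at $j+1$.

(ii) If $z=0$, the coordinate is constant. Let $z>0$ and put
$$\mathcal E_j=v_j^2+2zx_jx_{j-1}=(1-z)v_j^2+z(x_j^2+x_{j-1}^2),\qquad W_j=x_j^2-x_{j-1}^2.$$
Then $\max(v_j^2/2,zx_j^2)\le\mathcal E_j\le C(v_j^2+zx_j^2)$ and $|W_j|\le2\mathcal E_j/\sqrt z$. Since $\alpha_j\le\sqrt z/20$, the quantity $V_j=\mathcal E_j+\alpha_jW_j$ lies in $[0.9\mathcal E_j,1.1\mathcal E_j]$. Using (i) when $z\le\sigma_j^2/100$, we also have $|W_j|\le C\mathcal E_j/\sigma_j$.

Fix $j$ and omit it as a subscript. Put $s=v_{j+1}+v_j$, $\gamma=(1-b)/(1+b)$ and $\tau=a/(1+b)$. Then (16) and (17) become
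$$v_{j+1}-v_j=-\gamma s-2\tau zx,\qquad 0.47\sigma\le\gamma\le1.11\sigma,\qquad|\tau-1|\le\sigma/19.$$
In particular $\mathcal E_j\le C(s^2+y^2)$, where $y=\sqrt z\,|x|$. Direct computation gives
$$\mathcal E_{j+1}-\mathcal E_j=-\gamma s^2-2(\tau-1)zxs,$$
$$W_{j+1}-W_j=\tfrac12(1+\gamma^2)s^2-2\gamma(1-\tau z)xs-2\tau(2-\tau z)zx^2.$$
We have $\sigma\sqrt z\le\sqrt{20\alpha\sigma}$ and $\alpha\sigma/\sqrt z\le\sqrt{\alpha\sigma/20}$. Therefore
$$\mathcal E_{j+1}+\alpha W_{j+1}-V_j\le-0.4\sigma s^2+\sqrt{\alpha\sigma}\,|s|y-1.9\alpha y^2\le-0.9\alpha(s^2+y^2)\le-c\alpha V_j.$$

By (A4), $|\alpha_{j+1}-\alpha_j|\le\alpha_j\sigma_j/T$. Thus $V_{j+1}\le(1-c\alpha_j)V_j+C\alpha_jV_{j+1}/T$. For large $T$ this yields $V_{j+1}\le(1-c\alpha_j/2)V_j$. Lemma 4.2 gives $V_{K_1}\le Czx_{K_1}^2$, which proves (ii).

(iii) For each of the $T$ indices $K_1\le j<K_2$ we have $\log(1+z/\sigma_{K_2}^2)\le60\alpha_j$. For $j\ge K_2$,
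$$\log\frac{1+z/\sigma_{j+1}^2}{1+z/\sigma_j^2}\le\frac3T\cdot\frac{z/\sigma_j}{1+z/\sigma_j^2}\le\frac{60\alpha_j}T.$$
Average the first inequalities and add the second ones. □

**Lemma 4.4.** *Suppose the steps $K_1\le j<k$ are regular. Then $\|\psi_k\|\le C$, $\|\tilde\psi_k\|\le C\|\tilde\psi_{K_1}\|$, and*

$$\|\psi_k-\psi_{k-1}\|\le\varepsilon_0\sigma_k\|\psi_k\|,\qquad\|Z\psi_k\|\le\varepsilon_0\sigma_k^2\|\psi_k\|. \tag{18}$$

*If $k\ge K_2$, then (18) holds for $\tilde\psi$ too, and $|\pi_k|\le C\varepsilon_0\sigma_k$. If in addition step $k$ is regular, then $|\pi_{k+1}-\pi_k|\le C\varepsilon_0\sigma_k^2$.*

PROOF. The first two bounds follow from Lemmas 4.2 and 4.3(ii).

For (18), put $t=z/\sigma_k^2$ and $t_0=\varepsilon_0/10$, and sum $v_k^2/\sigma_k^2+t^2x_k^2$ over the coordinates. By Lemma 4.3(i), a coordinate with $t\le t_0$ contributes at most $26t_0^2x_k^2$. For the remaining coordinates there are two cases.

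- If $k\ge K_2$, each contributes at most $C(1+t)^{2-cT}x_{K_1}^2$, by Lemma 4.3(ii) and (iii). By Lemma 4.2, their total is at most $C(1+t_0)^{2-cT}e^{K_1/25}$, for both $\psi$ and $\tilde\psi$.
- If $k<K_2$, then $t\le2$. Lemmas 4.2 and 4.3(ii) bound their total for $\psi$ by $Ce^{-ct_0K_1}$.

Since $K_1=D\Lambda$ and $T=DK_1$, both totals are at most $t_0^2\delta^2$ for large $D$. Both vectors have norm at least $\delta$, so (18) follows.

With $\Delta_k=\psi_k-\psi_{k-1}$ we have
$$B_k-1=\frac{\Delta_k\cdot\psi_{k-1}}{\|\psi_{k-1}\|^2},\qquad A_k-1=2(B_k-1)+\frac{\|\Delta_k\|^2}{\|\psi_{k-1}\|^2}.$$
If step $k$ is regular, (16) and (18) give $\|\Delta_{k+1}-\Delta_k\|\le C\varepsilon_0\sigma_k^2\|\psi_k\|$. The same holds for $\tilde\psi$. This proves both claims about $\pi$. □

Let $\Phi(X,\pi;\omega)$ be the map (14), with $m=\beta$ given by (15), and with $\eta\mu$ and $\eta L$ given by (4). Here $\omega=(q,\rho)$ ranges over the compact rectangle $[1/2,1]\times[0.009,1]$. Substitution shows that for $\pi=0$ the point

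$$X^*(\omega)=(q,q,\theta^*),\qquad\theta^*=\tfrac12(1-q\sigma), \tag{19}$$

is fixed, with $\beta=\rho q^2$ and $\chi=q^2\sigma$. The map $\Phi$ is smooth near these points, uniformly in $\omega$.

For $X-X^*=(dp,dr,d\theta)$ we use the coordinates
$$\zeta=(1+q)\,dp-(1-q)\,dr,\qquad \xi=\Big(\frac{dr-dp}{2q},\ \frac{d\theta}{2\theta^*(1-\theta^*)}\Big).$$
This change of coordinates and its inverse are smooth in $\omega$.

**Lemma 4.5.** *The linearization of $\Phi$ in $(X,\pi)$ at $(X^*,0)$ is*

$$\zeta\mapsto\rho\zeta,\qquad\xi\mapsto M\xi+Q(\zeta,\pi),\qquad M=\begin{pmatrix}2\sigma q^2-2&\sigma^2q^2-1\\2&1\end{pmatrix}, \tag{20}$$

*where $Q$ is linear, and $Q$ and $(I-M)^{-1}$ are smooth in $\omega$. There are Euclidean norms $|\cdot|_\omega$, smooth in $\omega$, such that $|M\xi|_\omega\le(1-c\sigma)|\xi|_\omega$.*

PROOF. By (14), $dp\mapsto\rho\,dp-\frac{1-q}q\,d\beta$ and $dr\mapsto\rho\,dr-\frac{1+q}q\,d\beta$. Hence $\zeta\mapsto\rho\zeta$ and $\xi_1\mapsto\rho\xi_1-d\beta/q$.

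When $\zeta=0$ and $\pi=0$, we have $dp=(1-q)\xi_1$ and $dr=(1+q)\xi_1$. By (15),
$$d\beta=(1-\theta^*)(2q-1)\,dp+\theta^*(2q+1)\,dr+2q\,d\theta=q(3-\sigma-2\sigma q^2)\xi_1+q(1-\sigma^2q^2)\xi_2.$$
The last equation of (14) gives $\xi_2\mapsto\xi_2+2\xi_1$. This proves (20).

Next,
$$\det M=2\sigma\rho q^2\in[0,\tfrac12],\qquad\det(I-M)=2(1-\sigma^2q^2)\ge c,\qquad\det(I+M)=2\sigma q^2(1+\rho).$$
For $\sigma>0$, the Schur–Cohn test puts both eigenvalues inside the unit circle. Near such a parameter, one fixed norm has the required property.

For $\sigma=0$ the eigenvalues are $-1$ and $0$. Nearby they are real and simple, and the formula for $\det(I+M)$ shows that the first is at least $-1+c\sigma$. There a smooth eigenbasis gives the required norm.

Write the local norms as $(\xi^TG\xi)^{1/2}$. The inequality $M^TGM\preceq(1-c\sigma)^2G$ is linear in $G$, so a finite partition of unity joins them. □

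For $k>K_2$, let $\omega_k=(q(\rho_k),\rho_k)$, and let $(\zeta_k,\xi_k)$ be the coordinates of $X_k-X^*(\omega_k)$. Put
$$e_k=\xi_k-(I-M)^{-1}Q(\zeta_k,\pi_k),$$
with $M$ and $Q$ taken at $\omega_k$. Let $(I_k)$ be the statement that the steps $K_1\le j<k$ are regular and

$$|\zeta_k|\le\varepsilon^3\sigma_k,\qquad|e_k|_{\omega_k}\le\varepsilon^2\sigma_k.$$

**Lemma 4.6.** *The statement $(I_k)$ implies $(I_{k+1})$ and*

$$X_k=X^*(\omega_k)+O(\varepsilon^2\sigma_k),\qquad\pi_k=O(\varepsilon^4\sigma_k). \tag{21}$$

PROOF. Write $\sigma=\sigma_k$. Lemma 4.4 and $(I_k)$ give (21). By (6) and (A4), both $\eta_k/\eta_{k-1}-1$ and $\omega_{k+1}-\omega_k$ are $O(\varepsilon^4\sigma^2)$. Hence
$$X_{k+1}=\Phi(X_k,\pi_k;\omega_k)+O(\varepsilon^4\sigma^2)=X^*(\omega_k)+O(\varepsilon^2\sigma).$$

By (5) and (16), $a_k=1+\rho_k+O(\varepsilon^2\sigma)$ and $b_k=\rho_k+O(\varepsilon^2\sigma)$ for both $\psi$ and $\tilde\psi$. So step $k$ is regular, and Lemma 4.4 gives $\pi_{k+1}-\pi_k=O(\varepsilon^4\sigma^2)$.

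Taylor's formula now yields
$$\zeta_{k+1}=\rho_k\zeta_k+O(\varepsilon^4\sigma^2),\qquad\xi_{k+1}=M\xi_k+Q(\zeta_k,\pi_k)+O(\varepsilon^4\sigma^2). \tag{22}$$
In particular $\zeta_{k+1}-\zeta_k=O(\varepsilon^3\sigma^2)$, and therefore $e_{k+1}=Me_k+O(\varepsilon^3\sigma^2)$. By Lemma 4.5,
$$|\zeta_{k+1}|\le\varepsilon^3\sigma(1-\sigma+C\varepsilon\sigma),\qquad|e_{k+1}|_{\omega_{k+1}}\le\varepsilon^2\sigma(1-c\sigma+C\varepsilon\sigma).$$
Since $\sigma_{k+1}\ge\sigma(1-\sigma/T)$, the statement $(I_{k+1})$ follows for small $\varepsilon$. □

It remains to start this induction.

**Lemma 4.7.** *The statement $(I_k)$ holds for some $k\in(K_2,K_3]$. For $K_1\le j\le k$ we have $0<p_j\le1$ and $\theta_j\le0.02$.*

PROOF. As long as $|m_j|\le0.1$, (14) and the monotonicity of $\eta_j$ give $0\le1-p_{j+1}\le2\eta_j\mu=O(\varepsilon_0)$. We shall check regularity in the form

$$|a_j-1|\le0.022,\qquad-0.001\le b_j\le0.023, \tag{23}$$

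which implies (17) for $j\le K_3$.

*Step 1: the second plateau.* We claim that $m_k=O(\varepsilon_0)$ for $K_1\le k\le K_2$. Suppose this holds for $K_1\le j<k$. For those $j$, (14) gives $r_{j+1}=\eta_jL-1+O(\varepsilon_0)\in[0.95,0.99]$. Thus (23) holds, and $|F_j|/S_j$ does not increase. Lemmas 4.2 and 4.4 give
$$|F_j|\,\|\tilde\psi_j\|\le Ce^{-cK_1}S_j\le\varepsilon_0S_j\|\psi_j\|,\qquad j=k-1,\,k.$$
Together with (18), this yields $\|\mathbf g_k-\mathbf g_{k-1}\|\le C\varepsilon_0\|\mathbf g_{k-1}\|$, where $C$ does not depend on the constant in the induction hypothesis. Since $|m_k|\le198|\beta_k|$, the claim follows.

Let $h=\eta_{K_2}L\in[2.0198,2.04]$. Then $r_{K_2+1}=h-1+O(\varepsilon_0)$, so step $K_2$ also satisfies (23). Since $|F_{K_2}|\ge e^{-K_1/50}0.95^T$, we have $e^{-CT}\le\theta_{K_2+1}\le\varepsilon_0^2$.

*Step 2: growth of the oscillation.* Consider the box $0.999\le r\le h-0.999$, $0<\theta\le0.0101$. Let $K_2<k\le K_3$, suppose the earlier steps are regular, and suppose $(r_k,\theta_k)$ is in the box. Lemma 4.4 gives $m_k=\theta_kr_k(1+r_k)+O(\varepsilon_0)$ and

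$$r_{k+1}=h-1-\theta_k(1+r_k)^2+O(\varepsilon_0),\qquad\frac{\theta_{k+1}}{1-\theta_{k+1}}=\frac{\theta_k}{1-\theta_k}\,r_k^2\,(1+O(\varepsilon_0)). \tag{24}$$

If the next point is also in the box, then step $k$ satisfies (23).

While $\theta_k\le10^{-4}$, we have $|r_{k+1}-h+1|\le5\cdot10^{-4}$, and $\theta/(1-\theta)$ grows by a factor in $[1.03,1.1]$ at each step. Hence at some time $k'\le K_2+CT$,
$$10^{-4}<\theta_{k'}\le2\cdot10^{-4},\qquad|r_{k'}-h+1|\le5\cdot10^{-4}.$$

*Step 3: saturation.* Put $\theta^\circ=(h-2)/4\in[0.0049,0.01]$, $s=\theta^\circ-\theta$ and $x=r-1$. At time $k'$ we have $0<3s\le x\le5s$. Follow (24) from this point without its error terms. In this cone, the next point satisfies
$$x'=4s-\theta x(4+x)\in[3.7s,4s],\qquad s-s'=\frac{\theta(1-\theta)x(2+x)}{1+\theta x(2+x)}\in[\theta x,3\theta x].$$
Thus $0.85s\le s'\le(1-3\cdot10^{-4})s$, and the cone is preserved.

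This orbit stays at distance at least $10^{-4}$ from the boundary of the box. After a number $n_0$ of steps depending only on $\varepsilon$, it is within $\varepsilon^4$ of $(1,\theta^\circ)$. During these steps the true orbit differs from it by at most $C^{n_0}\varepsilon_0$. We choose $\varepsilon_0$ so that this is at most $\varepsilon^4$.

By (5) and (19), $X^*=(1,1,\theta^\circ)+O(\varepsilon_0)$. At $k=k'+n_0$ we therefore have $X_k-X^*=O(\varepsilon^4)$ and $\pi_k=O(\varepsilon^4)$, which gives $(I_k)$. For large $D$ we have $k\le K_3$. □

From now on $\varepsilon,\varepsilon_0,D,\kappa_0$ are fixed.

**Proof of (7) and (8).** By Lemmas 4.6 and 4.7, (21) holds for all $k\ge K_3$. With (15), this gives (8).

Whenever $(I_k)$ holds, $m_k>0$. So (14) gives $p_{k+1}\le1-\eta_k\mu\le1-2/\kappa$ by induction. By (21) and (6), also $0<p_k\le q_*+2\sigma_k$.

For $k\ge K_1$ we have $\theta_{k+1}\le0.6$, and hence
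$$\|\mathbf g_k\|=\frac{S_k\|\psi_k\|}{\sqrt{1-\theta_{k+1}}}\le C\prod_{j\le k}p_j.$$
For $k<K_1$, Lemma 4.2 gives $\|\mathbf g_k\|\le1$. This proves (7). The weights converge because $H$ is invertible. □

**Proof of (9).** Now $\sigma_k=\sigma>0$ for large $k$. By Lemma 4.3(ii), every coordinate with $z>0$ tends to zero, so $\pi_k\to0$.

Let $\ell=\limsup|X_k-X^*|$. By (21), $\ell\le C\varepsilon^2\sigma$. The remainders in (22) now have upper limit at most $C\ell^2$. It follows in turn that
$$\limsup|\zeta_k|\le C\ell^2/\sigma,\qquad\limsup|\zeta_{k+1}-\zeta_k|\le C\ell^2,\qquad\limsup|e_k|\le C\ell^2/\sigma.$$
Hence $\ell\le C\ell^2/\sigma\le C\varepsilon^2\ell$, with $C$ independent of $\varepsilon$, and so $\ell=0$. Equations (15) and (5) give (9). □

**Proof of (10).** Suppose the rule has satisfied (A4) up to the choice of $\eta_k$. Then (21) holds at $k$. With $q=q(\rho_k)$, (15) gives
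$$\chi_k=q^2\sigma_k(1+O(\varepsilon^2)),\qquad1-\beta_k=(1-\rho_kq^2)(1+O(\varepsilon^2)).$$
By (6),
$$\frac{d\log\eta}{d(1/\sigma)}=\frac{q^2\sigma^3}{(1+\rho)(1-\rho q^2)}.$$
This derivative changes by a factor $1+O(1/T)$ while $1/\sigma$ increases by at most $1/T$. The rule therefore gives
$$\frac1{\sigma_{k+1}}-\frac1{\sigma_k}=\frac{q^4(1+\rho_k)}{4T}(1+O(\varepsilon^2))\in\Big[\frac1{5T},\frac1T\Big].\qquad\square$$

**Proof of (11).** By (10), $\sigma_{K_3+i}\le5T/i$. Thus $\eta_k\to\eta_*$, and (8) gives $\beta_k\to q_*^2$. Since $\log(1/q_*)\le C\kappa^{-1/2}$, (7) yields
$$\log\frac{\|\mathbf g_k\|}{q_*^k}\le C+CK_3+C\sum_{i=1}^k\min\Big(\frac1{\sqrt\kappa},\frac Ti\Big)\le C\Lambda\log\Big(2+\frac k{\Lambda\sqrt\kappa}\Big).\qquad\square$$

### 4.2. Convergence Proof for Networks

In this subsection the constants may depend on $H$, $\delta$ and the schedule of Theorem 3.3. The letters $\eta,\rho,q,\beta$ denote the final values.

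**Lemma 4.8.** *There is $R>0$ such that, for every $\nu>0$, some $\iota>0$ has the following property. Let $E\in C^2$, let $\Pi$ be a matrix with $\Pi\Pi^T=I$, and let $\Pi\mathbf g_0$ satisfy (A2). Suppose that on the ball of radius $R\|\mathbf g_0\|$ about $\mathbf w^0$,*

$$\|\nabla^2E-\Pi^TH\Pi\|\le\iota,\qquad\|(I-\Pi^T\Pi)\nabla E\|\le\iota\|\nabla E\|. \tag{25}$$

*Then (1) converges to a stationary point in this ball and is $\nu$-close to the quadratic model.*

PROOF. *The quadratic runs.* The state $Y_k=(\mathbf g_k,\mathbf g_{k-1})/\|\mathbf g_{k-1}\|$, with $\mathbf g_{-1}=\mathbf g_0$, evolves by maps $\Psi_k$. These are smooth where the first entry is nonzero, and equal one map $\Psi$ for large $k$. By the proof of (9), the state approaches the compact set
$$\mathcal M=\{(q\mathbf s-q\mathbf t,\ \mathbf s+\mathbf t):\ H\mathbf s=\mu\mathbf s,\ H\mathbf t=L\mathbf t,\ \|\mathbf s\|^2=1-\theta^*,\ \|\mathbf t\|^2=\theta^*\}.$$

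For a state near $\mathcal M$, let $(\mathbf s_1,\mathbf s_0)$ and $(\mathbf t_1,\mathbf t_0)$ be its components for $\mu$ and $L$, and put
$$X=\Big(\frac{\mathbf s_1\cdot\mathbf s_0}{\|\mathbf s_0\|^2},\ -\frac{\mathbf t_1\cdot\mathbf t_0}{\|\mathbf t_0\|^2},\ \|\mathbf t_0\|^2\Big).$$
By (13), $\Psi$ multiplies $\|\mathbf s_1\wedge\mathbf s_0\|$ and $\|\mathbf t_1\wedge\mathbf t_0\|$ by a factor close to $\beta/q^2=\rho<1$. It multiplies the pair of coordinates for an interior eigenvalue $\lambda$ by a matrix close to
$$\frac1q\begin{pmatrix}1+\beta-\eta\lambda&-\beta\\1&0\end{pmatrix}.$$
By (5), this matrix has determinant $\rho$ and trace of modulus less than $1+\rho$. It is therefore a contraction in a suitable norm.

Let $\mathcal N$ be the sum of these norms and the two wedge norms. Then $\Psi$ contracts $\mathcal N$, and $X\circ\Psi=\Phi(X,0)+O(\mathcal N)$. By Lemma 4.5, $\Phi(\cdot,0)$ is a contraction near $X^*$ in some norm $|\cdot|_*$. So for large $C$, the Lipschitz function $U=|X-X^*|_*+C\mathcal N$ vanishes exactly on $\mathcal M$ and satisfies

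$$U\circ\Psi\le\vartheta U\quad\text{near }\mathcal M,\qquad\vartheta<1. \tag{26}$$

The unit vectors satisfying (A2) form a compact set. By continuity and (26), all quadratic runs approach $\mathcal M$ uniformly.

*The perturbed run.* We compare it with the quadratic run starting from $\Pi\mathbf g_0$, and we may take $\nu$ small. Suppose the two runs are $\nu$-close up to time $k$. Then $\|\mathbf g_j\|\le C(\frac{1+q}2)^j\|\mathbf g_0\|$ for $j\le k$. Moreover,
$$\frac{\|\mathbf d_j\|}{\|\mathbf g_j\|}\le1+|\beta_j|\frac{\|\mathbf g_{j-1}\|}{\|\mathbf g_j\|}\cdot\frac{\|\mathbf d_{j-1}\|}{\|\mathbf g_{j-1}\|}.$$
The multiplier on the right is bounded, and after a fixed time it is close to $\rho q<1$. Hence $\|\mathbf d_j\|\le C\|\mathbf g_j\|$. It follows that $\mathbf w^0,\dots,\mathbf w^{k+1}$ lie in the ball, for a suitable $R$ independent of $\nu$ and $k$.

By (25), $\Pi(\mathbf g_{j+1}-\mathbf g_j)=\eta_jH\Pi\mathbf d_j+O(\iota\|\mathbf g_j\|)$. Also, $\beta_j$ and $\|\mathbf g_j\|/\|\mathbf g_{j-1}\|$ change by $O(\iota)$ when the gradients are projected. So the state formed from the projected gradients satisfies $Y_{j+1}=\Psi_j(Y_j)+O(\iota)$ for $j\le k$.

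Choose a time after which the schedule is constant and $U\le c\nu$ on all quadratic runs, with $c$ small. Up to that time, the two states differ by $O(\iota)$. After it, (26) gives $U(Y_{j+1})\le\vartheta U(Y_j)+O(\iota)$. For small $\iota$ the runs are therefore $\nu$-close at time $k+1$, which closes the induction. The steps are summable and the gradients tend to zero. □

**Proof of Theorem 3.3.** For 1), take $\Pi=I$. The ball shrinks to $\mathbf w^*$ as $\mathbf w^0\to\mathbf w^*$, so (25) holds. The stationary point $\mathbf w^*$ is isolated, so it is the limit.

For 2), let $\mathbf e=(y^j-O^j)_j$ and let $\mathsf J$ be its Jacobian. Put $\mathsf J_0=\mathsf J(\mathbf w^0)$ and $H_n=\mathsf J_0\mathsf J_0^T$. By the law of large numbers, $H_n\to H$ in probability. By the central limit theorem, $\mathbf e(\mathbf w^0)$ converges in law to a Gaussian vector $\mathbf e_\infty$ with covariance $\Sigma$.

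Take $\Pi=H_n^{-1/2}\mathsf J_0$. Then $\Pi\mathbf g_0=H_n^{1/2}\mathbf e(\mathbf w^0)$ converges in law to $H^{1/2}\mathbf e_\infty$, which has a density. Let $\mathsf p_\delta$ be the probability that this limit violates (A2). Then $\mathsf p_\delta\to0$ as $\delta\to0$, and $\Pi\mathbf g_0$ satisfies (A2) with probability $1-\mathsf p_\delta-o(1)$.

The Hessian of each $y^j$ is block diagonal, with norm at most $C(1+\max_i|u_i|)/\sqrt n$. The radius $R\|\mathbf g_0\|$ is bounded in probability, so this norm tends to zero in probability, uniformly on the ball. On the ball we therefore have $\mathsf J=\mathsf J_0+o(1)$ and $\nabla^2E=\Pi^TH\Pi+o(1)$. Furthermore,
$$\|(I-\Pi^T\Pi)\nabla E\|\le\|\mathsf J-\mathsf J_0\|\,\|\mathbf e\|,\qquad\|\nabla E\|=\|\mathsf J^T\mathbf e\|\ge c\|\mathbf e\|.$$
Thus (25) holds with probability tending to one, and Lemma 4.8 applies. The last inequality shows that the limit has zero error. □

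### 4.3. Non-convergence Proof for CCG and ACCG

**Proof of (12).** The hidden weight never changes, the output equals $u$, and $\partial E/\partial u=3u-10^{-4}$. It suffices to show that $u$ stays in $[-1/2,0)$.

Suppose step $k\ge1$ lies in cycle $m$ and uses sample $j$. Let $\eta'\in[\eta_m,2\eta_m]$ be the learning rate of step $k-1$. Then $\beta_k=s(1+s)$ with $s=\eta'd_{k-1}/(u^{k-1}-O^j)$, and so

$$d_k=O^j-u^k+\frac{(1+s)\,\eta'\,d_{k-1}^2}{u^{k-1}-O^j}. \tag{27}$$

For small $s$, the last term pushes $u$ away from the target of the current sample. At $k=0$ this term is absent.

Put $U_m=u^{3m}$. We prove by induction that $-1/3\le U_m\le-110\eta_m$ and that all earlier directions satisfy $|d_k|\le2$. Under this hypothesis, (27) gives the following, step by step through cycle $m$.

- The weights involved lie in $[-1/2,-100\eta_m]$.
- If $j\ne0$, the last term of (27) has modulus at most $17\eta_m$, and $0.49\le|d_k|\le2$.
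- If $j=0$, then $|s|\le0.04$. The last term, which we call $\Gamma_m$, lies in $[-0.09,0]$, and $|d_k|\le2$.
- If $j=0$ and the preceding step used another sample, then $\Gamma_m\le-0.2\eta_m/|u^{k-1}|$.

Summing over the cycle gives

$$U_{m+1}-U_m=\eta_m(10^{-4}-3U_m+\Gamma_m+\varrho_m),\qquad|\varrho_m|\le40\eta_m. \tag{28}$$

The right side is positive when $U_m\le-1/4$, and its modulus is at most $6\eta_m$. Hence $U_{m+1}\ge-1/3$.

Suppose that $U_{m+1}>-110\eta_{m+1}$. Then $m\ge2$, because $U_0\le-10^{-3}$. Also $U_{m+1}>U_{m-1}$, because the learning rates do not increase. With $\eta=\eta_{m-1}$, all weights involved in cycles $m-1$ and $m$ have modulus at most $130\eta$.

In at least one of these two cycles, sample $0$ follows a different sample. Indeed, if it is first in cycle $m-1$, then it is not last in that cycle. By (28),
$$U_{m+1}-U_{m-1}\le2\eta(10^{-4}+430\eta)-\frac{0.2(\eta/2)^2}{130\eta}<0.$$
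This contradiction completes the induction. □

## 5. Conclusion

The PRP formula can reach the optimal first-order rate without a line search. It does so at learning rates above the stability limit of steepest descent, up to almost sixteen times the previously analyzed bound. There the coefficient settles at the value that makes the two extreme modes decay equally fast, and this balance is stable all the way to Polyak's optimal learning rate. The proof is global for ill-conditioned quadratics and perturbative for networks; it does not cover runs along which the Hessian changes substantially. In cyclic and almost cyclic learning, the same formula repels the weights from points that fit a sample exactly, and this can keep them away from every stationary point.
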